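# Drop the Discount: an Analysis of KL Regularization under the Average Reward Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration with Kullback-Leibler (KL) regularization has an error bound that is linear in the horizon and involves only the average of the errors. Once values are normalized, the discount factor disappears from the error term. We ask what happens when it also disappears from the algorithm. Let the errors be bounded by $\varepsilon$, and their running averages asymptotically by $\delta$. After $k$ iterations, and without any tuning, the undiscounted scheme loses at most $4\varepsilon+O(\ln k/k)$ of average reward on every finite MDP, including multichain and periodic ones. The constant $4$ is tight, and unregularized value iteration admits no finite constant. The compensation of errors is more fragile. The worst asymptotic loss on communicating MDPs is exactly $\varepsilon+3\delta$, and even independent centered errors can prevent convergence. After the usual aperiodicity transformation, it is exactly $2\delta$ on communicating MDPs, and an explicit function $2\delta\ln(\varepsilon/\delta)+O(\delta)$ on multichain ones.

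## 1 Introduction

Approximate Value Iteration (AVI) can amplify its errors by the square of the horizon $(1-\gamma)^{-1}$ [2]. Vieillard et al. [1] showed that a KL penalty between successive policies, with coefficient $\lambda$, removes one of these factors. Their Theorem 1 gives, for bounded iterates,

$$(1-\gamma)\|q_*-q_{\pi_k}\|_\infty\le 2\Big\|\frac1k\sum_{j=1}^k\epsilon_j\Big\|_\infty+\frac{4(r_{\max}+\lambda\ln|\mathcal A|)}{(1-\gamma)k}.$$

The left side is a loss per time step, and the error term does not involve $\gamma$. This suggests running the same algorithm with $\gamma=1$ to optimize the average reward. The bound does not cover that case, since its last term blows up. What remains of the two benefits of regularization, the control of the horizon and the averaging of the errors?

We show that the first benefit survives in full generality. The loss is at most four times the size of the errors, plus a vanishing term, with no assumption on mixing, connectivity or periodicity. We know of no earlier bound for an undiscounted value iteration scheme on multichain MDPs whose error coefficient depends neither on the MDP nor on the number of iterations.

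The second benefit can fail in two ways. Periodic dynamics can accumulate errors whose average is zero. Irreversible choices can amplify the average error by a logarithmic factor. We compute the exact worst-case cost of each effect, and show that both disappear if the discount is removed gradually.

## 2 Background and Notations

An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a kernel $P$, and a reward $r$ bounded by $r_{\max}$. All norms are supremum norms. We write $\langle\pi,q\rangle(s)=\sum_a\pi(a|s)q(s,a)$ and $Pv(s,a)=\sum_{s'}P(s'|s,a)v(s')$. The state kernel of a policy $\pi$ is $P_\pi$, and $P_\pi^\infty$ is the Cesàro limit of its powers.

The *gain* of $\pi$ for a reward $f$ is $g_\pi(f)=P_\pi^\infty\langle\pi,f\rangle\in\mathbb R^{\mathcal S}$, and $g_*(f)=\max_\pi g_\pi(f)$. We omit $f$ when $f=r$. A function of the state is treated as a reward that ignores the action.

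An MDP is *communicating* if every state can be reached from every other. It is *lazy* if $P(s|s,a)>0$ for all $(s,a)$. Replacing $Pv(s,a)$ by $\frac12(v(s)+Pv(s,a))$ makes any MDP lazy and changes no gain. This is Schweitzer's aperiodicity transformation [4].

At $\gamma=1$, the loss of AVI is not bounded by any fixed multiple of its errors. This can be seen on an example in the style of [2]. Take a rewardless chain $n\to n-1\to\dots\to0$ with $0$ absorbing, and errors $\epsilon_j(i)=(-1)^{j-i}\varepsilon$ for $i\ge1$. The value of state $n$ eventually alternates between $\pm n\varepsilon$. Add a state that can either move to $n$, or stay put with reward $-L$. For any $L<2n\varepsilon$, AVI chooses to stay at every other iteration, and loses $L$.

## 3 Undiscounted Regularized VI

**Mirror Descent VI.** We take the scheme MD-VI($\lambda$,0) of [1] and set $\gamma=1$. With $q_0=0$ and $\pi_0$ uniform,

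$$\begin{cases}\pi_{k+1}=\operatorname{argmax}_\pi\big(\langle\pi,q_k\rangle-\lambda\,\mathrm{KL}(\pi\|\pi_k)\big)\\ v_k=\langle\pi_{k+1},q_k\rangle-\lambda\,\mathrm{KL}(\pi_{k+1}\|\pi_k)\\ q_{k+1}=r+Pv_k+\epsilon_{k+1}.\end{cases}\tag{1}$$

**Dual Averaging VI.** Define $E_k=\sum_{j=1}^k\epsilon_j$, $\bar\epsilon_k=E_k/k$, $R_k=kr+E_k$ and

$$Q_k=\sum_{j=0}^kq_j,\qquad V_k=\lambda\ln\Big(\frac1{|\mathcal A|}\sum_ae^{Q_k(\cdot,a)/\lambda}\Big).\tag{2}$$

We also allow $\lambda=0$. In that case $V_k=\max_aQ_k(\cdot,a)$, the policy $\pi_{k+1}$ is greedy for $Q_k$, and $v_k=V_k-V_{k-1}$, with $v_0=0$. The telescoping identity of [1, Lemmas 2 and 3] becomes the following.

**Proposition 1.** *For $k\ge1$,*
$$v_k=V_k-V_{k-1},\qquad Q_k=R_k+PV_{k-1},\qquad\langle\pi_k,q_k\rangle\le v_k\le\langle\pi_{k+1},q_k\rangle.$$

For $\lambda>0$, the policy $\pi_{k+1}$ has full support. It eventually leaves any state that has an exit, even toward a worthless absorbing state. We therefore assess a deterministic policy $\hat\pi_k$ that is greedy for $Q_k$. It plays a most likely action of $\pi_{k+1}$, with ties broken arbitrarily.

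**Links to existing algorithms.** For $\lambda=0$, this is Speedy Q-learning [5] without discount. If there are also no errors, $Q_k/(k+1)$ follows a Halpern iteration, a family studied for multichain MDPs in [6, 7]. In that case $V_k$ is the optimal sum of the first $k$ partial returns, which is the quantity behind Veinott's average overtaking criterion [8].

## 4 Theoretical Analysis

Let $\varepsilon>0$ and $0\le\delta\le\varepsilon$. We say that the errors have *size* $(\varepsilon,\delta)$ if
$$\sup_k\|\epsilon_k\|\le\varepsilon\qquad\text{and}\qquad\limsup_k\|\bar\epsilon_k\|\le\delta.$$
The *asymptotic loss* is $\limsup_k\|g_*-g_{\hat\pi_k}\|$. We write $\Lambda=\lambda\ln|\mathcal A|$, $\theta=\frac{\varepsilon-\delta}{\varepsilon+\delta}$ and

$$\Phi(\varepsilon,\delta)=2(\varepsilon+\delta)\Big(\ln\frac{\varepsilon+\delta}{\varepsilon}+\frac{\delta}{\varepsilon-\delta}\ln\frac{(\varepsilon+\delta)^2}{4\varepsilon\delta}\Big).$$

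By continuity, $\Phi(\varepsilon,0)=0$ and $\Phi(\varepsilon,\varepsilon)=(4\ln2)\,\varepsilon$.

*Table 1: Supremum of the asymptotic loss over MDPs and errors of size $(\varepsilon,\delta)$, for each $\lambda\ge0$. The discounted bound of [1] is $2\delta$ in all four cases.*

| | communicating | any connectivity |
|---|---|---|
| lazy | $2\delta$ | $\Phi(\varepsilon,\delta)=2\delta\ln\frac\varepsilon\delta+O(\delta)$ |
| possibly periodic | $\varepsilon+3\delta$ | between $\varepsilon+3\delta$ and $\varepsilon+3\delta+2\theta\delta$ |

The last entry is exact at both ends: it equals $\varepsilon$ for $\delta=0$ and $4\varepsilon$ for $\delta=\varepsilon$. This section gives the upper bounds, and Sec. 5 the lower bounds.

**Analysis with a constant gain.** This case includes all weakly communicating MDPs. The proof is in Appx. B.2.

**Theorem 1.** *Assume that $g_*$ is constant, and let $\sigma$ be the span of the bias of a deterministic gain-optimal policy. For any errors, any $k\ge1$ and $\pi\in\{\pi_{k+1},\hat\pi_k\}$,*
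$$\|g_*-g_\pi\|\le\frac1k\sum_{j=1}^k\|\epsilon_j\|+\frac2k\sum_{j=1}^{k}\|\bar\epsilon_j\|+\|\bar\epsilon_k\|+\frac{2r_{\max}+(\sigma+\Lambda)(1+\ln k)}{k}.$$

**Analysis for arbitrary MDPs.** A policy must now also reach the right recurrent class. The proof is in Appx. B.4.

**Theorem 2.** *Assume that $\|\epsilon_j\|\le\varepsilon$ and $\|E_j\|\le\delta j+c_0$ for all $j$. On any finite MDP,*
$$\|g_*-g_{\hat\pi_k}\|\le\varepsilon+3\delta+2\theta\delta+O\Big(\frac{\ln k}{k}\Big),$$
*where the hidden constant depends on the MDP, $\lambda$, $\varepsilon$ and $c_0$. In particular, $\|\epsilon_j\|\le\varepsilon$ alone implies a loss of at most $4\varepsilon+O(\ln k/k)$.*

**Horizon term.** Usually a mixing time or a diameter takes the place of the horizon in undiscounted problems. Here the MDP affects only the vanishing term.

**Error term.** The bounds involve the size of individual errors, unlike the discounted one. With a discount, $v_k$ is bounded and $v_k/k$ is negligible. Without it, $v_k/k$ is the algorithm's estimate of the gain. When errors push this estimate down, a poor loop can look attractive.

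**Analysis for lazy MDPs.** Laziness prevents sudden drops of this estimate. The proof is in Appx. B.5.

**Theorem 3.** *On a lazy MDP with errors of size $(\varepsilon,\delta)$, the asymptotic loss is at most $\Phi(\varepsilon,\delta)$. If the MDP is also communicating, it is at most $2\delta$.*

Bounded martingale differences have $\delta=0$ almost surely, and there are finitely many deterministic policies. With such errors, on any finite MDP made lazy, $\hat\pi_k$ is therefore almost surely gain-optimal for all large $k$.

**Removing the discount gradually.** The extra terms come from setting $\gamma=1$ from the start. Combining the argument of [1] with a vanishing discount, as in Hordijk and Tijms [9], removes them (Appx. B.6).

**Proposition 2.** *Let $\gamma_k=1-(k+1)^{-1/2}$. For $k\ge1$, replace $v_k$ by $\gamma_kV_k-\gamma_{k-1}V_{k-1}$ in the last line of (1). On any finite MDP with bounded errors, $\|g_*-g_{\hat\pi_k}\|\le2\|\bar\epsilon_k\|+O(k^{-1/2})$.*

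We now compare with related work. The refinements of [1] in [10, 11] assume a discount. For the average reward, Politex [12] assumes uniform mixing, and the bounds of Murthy et al. [13] assume irreducibility and have MDP-dependent error coefficients.

The closest result is Lee and Ryu's analysis of approximate anchored value iteration [14]. It assumes a constant optimal gain, and its error term grows linearly with the number of iterations. For the inexact dual Halpern iteration the growth is logarithmic, provided a fixed point exists [15, Sec. 2.1]. In Theorems 1 and 2 there is no growth, and Theorem 2 needs no fixed point. The multichain analyses in [6, 7] assume exact updates. Learning from sampled transitions, a different error model, is treated in [16, 17].

**Limitations of our analysis.** As in [1], the greedy step is exact. We assume bounded errors although $q_k$ may grow linearly, so our bounds are not sample complexities. Theorem 3 gives no rate. The last entry of Table 1 is not determined exactly for $0<\delta<\varepsilon$. The lower bounds concern $\hat\pi_k$, and they allow any number of states and any reward range.

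## 5 Study of the Worst Cases

Both results below hold for every $\lambda\ge0$, and are proved in Appx. C.

**Theorem 4.** *With errors of size $(\varepsilon,\delta)$, the asymptotic loss can be arbitrarily close to:*

1. *$2\delta$, on a lazy communicating MDP;*
2. *$\varepsilon+3\delta$, on a communicating MDP;*
3. *$\Phi(\varepsilon,\delta)$, on a lazy MDP with two actions.*

**Periodicity.** On a deterministic cycle, values move by one state per iteration. An error that moves at the same speed accumulates, although each state sees it rarely. The maximum over actions can create the same effect from pure noise.

**Theorem 5.** *Let $0<L<\frac\lambda2\ln\cosh\frac\varepsilon\lambda$, the upper limit being $\varepsilon/2$ for $\lambda=0$. There is a communicating MDP with four states and two actions, and a sequence of independent, symmetric error vectors bounded by $\varepsilon$, such that surely $\|g_*-g_{\hat\pi_k}\|\ge L$ for all large even $k$.*

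For every $\gamma<1$, the result of [1] gives convergence under these same errors.

**Irreversibility.** By Proposition 1, $\hat\pi_k$ is the first step of a $k$-step plan. The plan may wait in a poor loop for a while before taking an irreversible exit. The stationary policy then waits there forever. A chain of such loops produces the logarithm in $\Phi$.

## 6 Conclusion

The two benefits of KL regularization behave differently at $\gamma=1$. The loss remains a universal multiple of the error on every finite MDP, with tight constant $4$. The averaging bound is unchanged on lazy communicating MDPs, weakens by a logarithm with irreversible choices, and fails with periodic dynamics. When errors are expected to compensate, one should apply the aperiodicity transformation or let the discount vanish slowly.

---

**Content.** Appx. A recalls the classical facts that we use. Appx. B proves the upper bounds, and Appx. C the lower bounds.

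## A Facts about the Average Reward

For $\phi\in\mathbb R^{\mathcal S}$, let $D\phi(s,a)=\phi(s)-P\phi(s,a)$. The constant $C$ depends only on $P$.

**(F1)** Each deterministic policy has a deviation matrix $Z_\pi$, which satisfies $Z_\pi(I-P_\pi)=(I-P_\pi)Z_\pi=I-P_\pi^\infty$ [3, Appx. A]. Hence $\|\phi-P_\pi^\infty\phi\|\le C\|\phi-P_\pi\phi\|$. Also, $\sum_{t<n}(P_\pi^t-P_\pi^\infty)=(I-P_\pi^n)Z_\pi$ is bounded uniformly in $n$. The bias of $\pi$ is $Z_\pi\langle\pi,r\rangle$.

**(F2)** For each reward $f$, one deterministic policy attains $g_*(f)$ in all states. Moreover $Dg_*(f)\ge0$, and the system $D\phi\ge f-g_*(f)$ has a solution [3, Ch. 9].

**(F3)** If the system $D\phi\ge f$ has a solution, then every $\phi_0$ is within distance $C\|(f-D\phi_0)_+\|$ of a solution. This is Hoffman's bound [18].

## B Proofs of the Upper Bounds

### B.1 Proof of Proposition 1

For $\lambda>0$, the greedy step gives $\pi_{k+1}\propto\pi_ke^{q_k/\lambda}\propto e^{Q_k/\lambda}$. Thus $v_k=\lambda\ln\langle\pi_k,e^{q_k/\lambda}\rangle=V_k-V_{k-1}$. Summing the evaluation steps gives $Q_k=R_k+PV_{k-1}$.

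For all $\lambda\ge0$, we have $V_k=\max_\pi(\langle\pi,Q_k\rangle-\lambda\,\mathrm{KL}(\pi\|\pi_0))$, with maximizer $\pi_{k+1}$. Testing $\pi_k$ in $V_k$, and $\pi_{k+1}$ in $V_{k-1}$, gives the two inequalities. ∎

It follows that $\|v_k\|\le\|q_k\|\le k(r_{\max}+\sup_j\|\epsilon_j\|)$. The variational formula also gives

$$\max_aQ_k(\cdot,a)-\Lambda\le V_k\le\langle\pi_{k+1},Q_k\rangle\le\max_aQ_k(\cdot,a).\tag{3}$$

For $\pi\in\{\pi_{k+1},\hat\pi_k\}$, we thus have $V_k\le\langle\pi,R_k\rangle+P_\pi V_{k-1}$. Applying $P_\pi^\infty$ yields

$$g_\pi\ge g_\pi(v_k)/k-\|\bar\epsilon_k\|.\tag{4}$$

### B.2 Proof of Theorem 1

**Sketch of proof.** By (4), it suffices to bound $v_k$ from below. We compare it with the total reward of the past policies played in reverse order. This total is a positive combination of the $V_j$, up to errors.

**Proof.** Fix a state $s$ and let $K=k-1$. Draw a trajectory with decreasing indices: $s_K=s$, then $a_j\sim\pi_{j+1}(\cdot|s_j)$ and $s_{j-1}\sim P(\cdot|s_j,a_j)$ for $j=K,\dots,1$. Define
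$$S=\sum_{j=1}^K\mathbb E\,r(s_j,a_j),\qquad Y_j=\mathbb E\,V_j(s_j).$$
Unrolling $v_{j+1}\ge\langle\pi_{j+1},r+\epsilon_{j+1}+Pv_j\rangle$ gives

$$v_k(s)\ge S-r_{\max}-\sum_{j=1}^k\|\epsilon_j\|.\tag{5}$$

By (3),

$$(Y_j-Y_{j-1})/j\le\mathbb E\,(r+\bar\epsilon_j)(s_j,a_j).\tag{6}$$

Inequalities (5) and (6) hold on any MDP.

Now let $\pi_*$ be the optimal policy of the statement. By (F1), its first $n$ expected rewards sum to at least $ng_*-\sigma$. Unrolling $V_j\ge\langle\pi_*,R_j\rangle+P_{\pi_*}V_{j-1}-\Lambda$ produces these partial sums for $n=1,\dots,j$. Hence
$$Y_j\ge L_j:=\tfrac{j(j+1)}2g_*-j(\sigma+\Lambda)-\sum_{i\le j}\|E_i\|.$$
Since $Y_0=L_0=0$, the expression
$$\sum_{j=1}^K\frac{Y_j-Y_{j-1}}j=\frac{Y_K}K+\sum_{j=1}^{K-1}\frac{Y_j}{j(j+1)}$$
can only decrease when $Y$ is replaced by $L$. With (6), this gives
$$S\ge Kg_*-(\sigma+\Lambda)(1+\ln k)-2\sum_{j\le K}\|\bar\epsilon_j\|,$$
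which also holds trivially for $K=0$. Substituting into (5), then into (4), concludes. ∎

### B.3 Estimates for Multichain MDPs

In B.3 to B.5, we assume $\|\epsilon_j\|\le\varepsilon$ and $\|E_j\|\le\delta j+c_0$. This suffices for the asymptotic statements. It is automatic for $\delta=\varepsilon$. Otherwise it holds for any slightly larger $\delta$, and our bounds are continuous in $\delta$. Hidden constants depend only on the MDP, $\lambda$, $\varepsilon$ and $c_0$. Note that $v_j=O(j)$, $R_j=O(j)$ and $R_j-R_{j-1}=O(1)$.

**Lemma 1.**

*(a) Along a trajectory $x_0,x_1,\dots$ of any policy, possibly non-stationary, $\mathbb EV_j(x_n)\le\mathbb EV_j(x_t)+O(j)$ for all $t\le n$. For deterministic $\pi$ and all $n\ge0$, $g_\pi(V_j)\le P_\pi^nV_j+O(j)$. In a communicating MDP, $V_j$ has span $O(j)$.*

*(b) $g_{\hat\pi_j}(V_j)=V_j+O(j)$ and $g_*(V_j)=V_j+O(j)$.*

*(c) For deterministic $\pi$ and $0\le j\le k$, $\ V_k\ge g_\pi\big(V_j+\sum_{l=j+1}^kR_l\big)-O(k)$.*

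*Proof.* (a) We have $Q_j=PV_j+O(j)$, so (3) gives $DV_j\ge-O(j)$. By (F3) with $f=0$, the function $V_j$ is within $O(j)$ of some $\phi$ with $D\phi\ge0$. Then $\phi(x_t)$ is a supermartingale under any policy, which proves the first two claims. In a communicating MDP, $\phi$ is constant, because no action leaves the set of its minimizers.

(b) By (3), $V_j-P_{\hat\pi_j}V_j=O(j)$, and (F1) gives the first claim. The second follows from the first and from (a) with $n=0$.

(c) By (3),
$$V_k\ge P_\pi^{k-j}V_j+\sum_{l=j+1}^kP_\pi^{k-l}\langle\pi,R_l\rangle-k\Lambda.$$
Apply (a) to the first term. The sequence $(R_l)_{l\le k}$ has size and total variation $O(k)$. By (F1) and summation by parts, replacing $P_\pi^{k-l}$ by $P_\pi^\infty$ in the sum costs $O(k)$. ∎

Define the *lag*
$$\ell_k=\max_s\Big(\frac{2V_k(s)}{k^2}-\frac{v_k(s)}k\Big).$$

**Lemma 2.** $\|g_*-g_{\hat\pi_k}\|\le2\delta+\ell_k+O(1/k)$.

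*Proof.* By (4) and Lemma 1(b), $g_{\hat\pi_k}\ge2V_k/k^2-\ell_k-\delta-O(1/k)$. Lemma 1(c), with $j=0$ and an optimal policy, gives $2V_k/k^2\ge g_*-\delta-O(1/k)$. ∎

### B.4 Proof of Theorem 2

**Sketch of proof.** The trajectory of B.2 may now enter regions of lower gain. We compare its reward with the optimal gain at its current state, for a reward perturbed by a second average of the errors.

**Proof.** Keep the notation of B.2, with $k\ge2$, and let $b_j=\frac{2Y_j}{j(j+1)}$. We have
$$2(Y_j-Y_{j-1})/j-b_j=jb_j-(j-1)b_{j-1}.$$
Summing over $j$ and using (6),

$$\frac{2V_K(s)}k\le S+\sum_{j=1}^K\big(\mathbb E\,(r+2\bar\epsilon_j)(s_j,a_j)-b_j\big).\tag{7}$$

Let $\tilde\epsilon_j=\frac2{j(j+1)}\sum_{l\le j}E_l$. By Lemma 1(c),

$$b_j\ge\mathbb E\,g_*(r+\tilde\epsilon_j)(s_j)-O(1/j).\tag{8}$$

Use $E_l\ge-\delta l-c_0$ for $l\le\theta j$, and $E_l\ge E_j-\varepsilon(j-l)$ for $l>\theta j$. This gives
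$$\tilde\epsilon_j\ge2(1-\theta)\bar\epsilon_j-\delta\theta^2-\varepsilon(1-\theta)^2-O(1/j).$$
Since $\delta\theta^2+\varepsilon(1-\theta)^2=\delta$, we obtain

$$2\bar\epsilon_j\le\tilde\epsilon_j+\delta+2\theta\delta+O(1/j).\tag{9}$$

Set $f_j=r+\tilde\epsilon_j-g_*(r+\tilde\epsilon_j)$. The map $g_*(\cdot)$ is 1-Lipschitz and $\tilde\epsilon_j-\tilde\epsilon_{j-1}=O(1/j)$, so $f_j-f_{j-1}=O(1/j)$. Starting from $\phi_0=0$, (F2) and (F3) successively provide $\phi_j$ with $D\phi_j\ge f_j$ and $\phi_j-\phi_{j-1}=O(1/j)$. Therefore
$$\sum_{j=1}^K\mathbb Ef_j(s_j,a_j)\le\sum_{j=1}^K\mathbb E\big[\phi_j(s_j)-\phi_j(s_{j-1})\big]=O(\ln k).$$
Together with (7), (8), (9) and $V_K=V_k+O(k)$, this yields
$$S\ge2V_k(s)/k-k(\delta+2\theta\delta)-O(\ln k).$$
By (5), $\ell_k\le\varepsilon+\delta+2\theta\delta+O(\ln k/k)$, and Lemma 2 concludes. The last claim is the case $\delta=\varepsilon$, $c_0=0$. ∎

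### B.5 Proof of Theorem 3

**Sketch of proof.** Laziness lets us replace $v_k$ by a local average (Lemma 3). Any local growth rate of $V$ is achieved by a stationary policy, which can keep being followed (Lemma 4). After rescaling time, this gives a differential inequality that bounds the lag.

Let $\kappa=\varepsilon+\delta$. For $u,t\in[0,1]$, define
$$d_u(t)=\min\{\kappa(t-u)_+,\,2\delta t\},\qquad c(u)=\int_u^1d_u(t)\,dt,\qquad W(u)=\frac{1-u^2}2.$$
For $t>u$, the first term of the minimum is the smaller one when $\theta t<u$. Hence $-c'(u)=\kappa(\min\{u/\theta,1\}-u)$, and

$$\int_0^1\frac{-c'}{W}=\frac{2\delta}\theta\ln\frac1{1-\theta^2}+2\kappa\ln\frac2{1+\theta}=\Phi,\qquad\int_0^1\frac{u\,c(u)}{W(u)^2}\,du=\Phi-2\delta.\tag{10}$$

The cases $\theta\in\{0,1\}$ are understood as limits. The second identity is an integration by parts, using $c(0)=\delta$ and $c(u)=O((1-u)^2)$.

Write $w_{k,n}=(V_k-V_{k-n})/n$. The next proof adapts a classical argument for averaged iterations [19].

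**Lemma 3.** *On a lazy MDP, $v_k\ge w_{k,m}-o(k)$ for each fixed $m$.*

*Proof.* Let $z_k=v_k-v_{k+1}$ and $\alpha=\min_{s,a}P(s|s,a)>0$. By Proposition 1, $z_k\le\langle\pi_{k+1},q_k-q_{k+1}\rangle$. Thus
$$z_k(s)\le\alpha z_{k-1}(s)+(1-\alpha)\max z_{k-1}+2\varepsilon.$$
Let $\zeta=\limsup_k\max z_k/k$, which is finite. Choose $s$ and a subsequence along which $z_k(s)/k\to\zeta$. The inequality forces $z_{k-1}(s)/k\to\zeta$ along this subsequence. By induction, the same holds for $z_{k-i}(s)/k$, for each fixed $i$.

Hence $(v_{k+1-n}(s)-v_{k+1}(s))/k\to n\zeta$ for every $n$. As $v_k=O(k)$, we must have $\zeta=0$. So each of $v_{k-m+1},\dots,v_k$ is at most $v_k+o(k)$, and their mean is $w_{k,m}$. ∎

**Lemma 4.** *For $1\le n\le i\le k$, there is a deterministic policy $\pi$ such that*
$$g_\pi(R_i)\ge w_{i,n}-O(k/n+n),\qquad V_k-V_i\ge\sum_{l=i+1}^kg_\pi(R_l)-O(k+n^2).$$

*Proof.* Let $f=V_{i-n}+nR_i$. Play $\hat\pi_i,\hat\pi_{i-1},\dots$ for $n$ steps from $x_0$. By (3), and then Lemma 1(a),
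$$V_i(x_0)\le\mathbb E\Big[\sum_{t<n}R_i(x_t,a_t)+V_{i-n}(x_n)\Big]+O(n^2)\le\frac1n\sum_{t<n}\mathbb Ef(x_t,a_t)+O(k+n^2).$$
By Lemma 1(b), $f-g_*(f)=O(nk)$. So (F2) and (F3) give $\phi=O(nk)$ with $D\phi\ge f-g_*(f)$. Telescoping $\phi$ and using $Dg_*(f)\ge0$, the last average is at most $g_*(f)(x_0)+O(k)$. For $\pi$ optimal for $f$, we get

$$V_i\le g_\pi(V_{i-n})+n\,g_\pi(R_i)+O(k+n^2).\tag{11}$$

The first claim follows from (11) and Lemma 1(a). The second follows from (11) and Lemma 1(c) with $j=i-n$. ∎

**Proof for communicating MDPs.** Apply Lemma 1(c) with $j=k-m$ and an optimal policy. Since $V_{k-m}$ has span $O(k)$,
$$w_{k,m}\ge k(g_*-\delta)-O(k/m+m).$$
By Lemma 3, letting $k$ and then $m$ grow, $v_k/k\ge g_*-\delta-o(1)$. Inequality (4) gives the bound $2\delta$.

**Proof for all lazy MDPs.** By Lemma 2, it suffices to show $\limsup_k\ell_k\le\Phi-2\delta$. Fix a state and a subsequence that realize this limit superior. All values below are taken at that state. Since $v_j=O(j)$, we can extract a further subsequence along which $V_{\lfloor tk\rfloor}/k^2$ converges uniformly on $[0,1]$ to a Lipschitz function $U$, with $U(0)=0$.

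*A differential inequality.* For $l\ge i$, the two bounds on the errors give
$$R_l-\tfrac liR_i=E_l-\tfrac liE_i\ge-\min\{\kappa(l-i),2\delta l\}-O(l/i).$$
Insert this in Lemma 4, with $i=\lfloor uk\rfloor$ and $n=\lfloor\eta k\rfloor$, where $0<\eta<u<1$. Let $k\to\infty$, then $\eta\to0$. Wherever $U$ is differentiable,
$$U(1)-U(u)\ge\frac{U'(u)}uW(u)-c(u).$$
Let $M(u)=(U(1)-U(u))/W(u)$, which is bounded and locally Lipschitz on $[0,1)$. Almost everywhere,
$$M'=-\frac uW\Big(\frac{U'}u-M\Big)\ge-\frac{uc}{W^2}.$$
As $M(0)=2U(1)$, identity (10) gives

$$M(u)\ge2U(1)-(\Phi-2\delta)\qquad\text{for all }u<1.\tag{12}$$

*Back to the last iterate.* For $2n\le k$, Lemma 4 with $i=k-n$ gives $w_{k,n}\ge w_{k-n,n}-O(k/n+n)$. Since $w_{k,2n}$ is the mean of these two quantities,
$$w_{k,n}\ge w_{k,2n}-O(k/n+n).$$
Fix $m$ and $\eta\in(0,1)$. Double the window from $m$ until it reaches some $n\in(\eta k/2,\eta k]$. The errors form two geometric series, so
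$$w_{k,m}\ge w_{k,n}-O(k/m+\eta k).$$
With $u=1-n/k$, we have $w_{k,n}/k=\frac{1+u}2M(u)+o(1)$. By (12) and Lemma 3,
$$v_k/k\ge2U(1)-(\Phi-2\delta)-O(1/m+\eta)-o(1).$$
Finally $2V_k/k^2\to2U(1)$, and $m$ and $\eta$ are arbitrary. ∎

### B.6 Proof of Proposition 2

Now $Q_k=R_k+\gamma_{k-1}PV_{k-1}$. Let $B=r_{\max}+\sup_j\|\epsilon_j\|$, and keep the notation $v_k=V_k-V_{k-1}$. By induction, $\|V_k\|\le Bk^{3/2}$. Since $\gamma_k-\gamma_{k-1}\le k^{-3/2}$,
$$\|v_{k+1}\|\le\|q_{k+1}\|\le2B+\gamma_k\|v_k\|.$$
A second induction gives $\|v_k\|\le2B\sqrt k$. Using (3),
$$Q_k/k=r'+\gamma_{k-1}P\max_a\big(Q_k(\cdot,a)/k\big),\qquad\text{with } r'=r+\bar\epsilon_k+O(k^{-1/2}).$$
So $\hat\pi_k$ is exactly optimal for the reward $r'$ and the discount $\gamma_{k-1}$. By (F1), $(1-\gamma)(I-\gamma P_\pi)^{-1}=P_\pi^\infty+O(1-\gamma)$ for deterministic $\pi$. Hence $g_{\hat\pi_k}(r')\ge g_*(r')-O(k^{-1/2})$. Replacing $r'$ by $r$ costs at most $2\|r'-r\|$. ∎

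## C Proofs of the Lower Bounds

Unspecified rewards and errors are zero. We use two tools.

**Lemma 5.** *Remove some actions, keeping at least one per state. Let $V^\circ$ follow the recursion of Proposition 1, with the sum in (2) restricted to the remaining actions. Suppose that, for some $\beta>0$, every removed pair satisfies*
$$R_j(s,a)+PV^\circ_{j-1}(s,a)-V^\circ_j(s)\le-\beta j+O(1).$$
*Then $V_j=V_j^\circ+O(1)$.*

*Proof.* One step of the full recursion, applied to $V^\circ_{j-1}$, differs from $V_j^\circ$ by $O(e^{-\beta j/\lambda})$. For $\lambda=0$, the difference is eventually zero. These differences are summable, and the recursion is nonexpansive. ∎

A *probe* for a state $y$ is an additional state $x$ with two actions. Action *go* moves to $y$. Action *stay* loops, with reward $-L$ and a constant error $e$. Since $V_{k-1}(x)\ge V_{k-2}(y)-\Lambda$,

$$Q_k(x,\text{stay})-Q_k(x,\text{go})\ge k(e-L)-v_{k-1}(y)-\Lambda.\tag{13}$$

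When the right side is positive, $g_{\hat\pi_k}(x)=-L$.

### C.1 Proof of Theorem 4

**Part 1.** Take one state, two actions with rewards $0$ and $-L$, and constant errors $-\delta$ and $\delta$. The second action is chosen whenever $L<2\delta$.

**Part 2.** Fix $p\ge2$ and $0<\eta<\varepsilon$, and let $\mu=\min\{\delta,(1-2/p)\varepsilon\}$. Each state $i\in\mathbb Z/p\mathbb Z$ has three actions.

- Action 1 moves to $i-1$, with reward $0$ and error $-\delta$.
- Action 2 moves to $i-1$, with reward $\eta-\delta-\mu$. Its error at iteration $j$ is $-\varepsilon$ if $j\equiv i\pmod p$, and $(p\mu+\varepsilon)/(p-1)$ otherwise.
- Action 3 moves to $x$, with reward $-B$.

Here $x$ is a probe for state $0$, with *go* duplicated, $e=\delta$, and $2\delta\le L<\varepsilon+2\delta+\mu-\eta$. The MDP is communicating and $g_*\ge0$. The errors of action 2 are bounded by $\varepsilon$ and have mean $\mu$, so the errors have size $(\varepsilon,\delta)$.

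Remove actions 1 and 3 on the cycle. We have $R_j(i,2)=j(\eta-\delta)+O(1)$, hence $V_j^\circ(i)=(\eta-\delta)j^2/2+O(j)$. Since $\delta-L\le\eta-\delta$, maximizing over the exit time from $x$ gives $V^\circ_j(x)\le(\eta-\delta)j^2/2+O(j)$. These estimates do not involve $B$.

Action 1 trails action 2 by $\eta j+O(1)$. Action 3 also trails linearly if $B$ is large. So Lemma 5 applies.

On the cycle, $V^\circ_j(i)=\sum_{l=1}^jR_l(i-j+l,2)-j\Lambda$. For $j\equiv0\pmod p$, it follows that
$$v_j(0)=\sum_{l=1}^j\big(\eta-\delta-\mu+\epsilon_l(l,2)\big)+O(1)=-j(\varepsilon+\delta+\mu-\eta)+O(1).$$
By (13), the loss is at least $L$ for all large $k\equiv1\pmod p$. As $p\to\infty$ and $\eta\to0$, we can let $L$ approach $\varepsilon+3\delta$.

**Part 3.** We use the functions of B.5. Fix $N$ and let $u_n=n/(N+1)$. Define $y_0=\delta$ and, for $0\le n<N$,

$$y_n-y_{n+1}=\frac1{W(u_{n+1})}\int_{u_{n+1}}^1\big(d_{u_n}-d_{u_{n+1}}\big)\ge0.\tag{14}$$

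The integral equals $c(u_n)-c(u_{n+1})-O(N^{-2})$. Summing over $n$ gives
$$\delta-y_N\ge\int_0^{u_N}\frac{-c'}W-O\Big(\frac{\ln N}N\Big),$$
and the right side tends to $\Phi$ by (10). It suffices to obtain any loss $L<\delta-y_N$.

*The MDP.* The states are $0,\dots,N+1$. Action *stay* loops, with reward $y_n-\delta$ at $n\le N$ and reward $-L$ at $N+1$. At $n\ge1$, action *go* moves to $n-1$ with probability $\frac12$ and loops otherwise. At $0$, both actions are *stay*. This MDP is lazy, and $g_*\ge0$.

*The errors.* Action *stay* has constant error $\delta$ at $N+1$. At $n\le N$, we define its cumulative error over the epochs $k_{i-1}<j\le k_i$, where $k_0=0$ and $k_i=i!$ for $i\ge1$:
$$E_j=\begin{cases}E_{j-1}+\delta&\text{if }j\le u_nk_i,\\ \max\{E_{j-1}-\varepsilon,\,-\delta j\}&\text{otherwise.}\end{cases}$$
Then $|\epsilon_j|\le\varepsilon$ and $|E_j|\le\delta j$. Along $k=k_i$, uniformly in $t\in[0,1]$,
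$$R_{\lfloor tk\rfloor}(n,\text{stay})/k\to G_n(t):=y_nt-d_{u_n}(t)\qquad(n\le N).$$
For the last state, the limit is $G_{N+1}(t)=(\delta-L)t$.

*The limiting values.* For $n\ge1$, we have $Q_j(n,\text{go})=\frac12(V_j(n)+V_j(n-1))+O(j)$. By (3), $V_j(n)\ge V_j(n-1)-O(j)$ always, and

$$V_j(n)=V_j(n-1)+O(j)\quad\text{if go is greedy at state $n$ and iteration $j$.}\tag{15}$$

Consequently,
$$V_j(n)=\max_{0\le j'\le j}\Big(V_{j'}(n-1)+\sum_{l=j'+1}^jR_l(n,\text{stay})\Big)+O(j).$$
For the lower bound, use *stay* at all iterations after $j'$. For the upper bound, take for $j'$ the last iteration up to $j$ where *go* is greedy, or $0$ if there is none. By induction on $n$, $V_{\lfloor tk\rfloor}(n)/k^2\to U_n(t)$ uniformly, where
$$U_0(t)=\int_0^tG_0,\qquad U_n(t)=\max_{0\le t'\le t}\Big(U_{n-1}(t')+\int_{t'}^tG_n\Big).$$

*We claim that $U_n'=G_n$ on $[u_n,1]$ for all $n\le N$.* This holds for $n=0$. Assume it for some $n<N$, and let $F(t)=U_n(t)-\int_0^tG_{n+1}$. For $t\ge u$, we can write $d_u(t)=\kappa(t-u)-\kappa(\theta t-u)_+$. So $d_{u_n}-d_{u_{n+1}}$ is nonincreasing on $[u_{n+1},1]$. On this interval,
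$$F'(t)=(y_n-y_{n+1})t-(d_{u_n}-d_{u_{n+1}})(t)$$
is therefore nondecreasing, and it has zero integral by (14). Thus $F$ is convex there, with equal values at both ends. Its running maximum is then constant on $[u_{n+1},1]$, which proves the claim for $n+1$.

*Conclusion.* We have $G_{N+1}>G_N$ on $[u_N,1]$, so
$$U_{N+1}(1)\ge U_N(u_N)+\int_{u_N}^1G_{N+1}>U_N(1).$$
By (15), for large $i$, *go* is not greedy at state $N+1$ and iteration $k_i$. The gain of $\hat\pi_{k_i}$ at that state is $-L$. ∎

### C.2 Proof of Theorem 5

The states are $o$, $s_+$, $s_-$, and a probe $x$ for $o$ with $e=0$. At $o$, action $\pm$ moves to $s_\pm$. At $s_\pm$, one action returns to $o$, and the other moves to $x$ with reward $-B$. This MDP is communicating and $g_*=0$.

Let the $\xi_j$ be independent uniform signs for even $j$, and $\xi_j=0$ for odd $j$. Set
$$\epsilon_j(o,\pm)=\pm\varepsilon\xi_j,\qquad\epsilon_j(s_\pm,\text{return})=\mp\varepsilon\xi_j.$$
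Remove the two actions with reward $-B$. Let $X_j=\varepsilon\sum_{l\le j}\xi_l$. Then
$$V_j^\circ(s_\pm)=\mp X_j+V^\circ_{j-1}(o)-\Lambda.$$
For $j\ge2$, the two actions at $o$ therefore have values $\pm\varepsilon\xi_j+V^\circ_{j-2}(o)-\Lambda$. Write $\omega=\lambda\ln\cosh(\varepsilon/\lambda)$, with $\omega=\varepsilon$ for $\lambda=0$. Whatever the signs,
$$V_j^\circ(o)=V^\circ_{j-2}(o)-\Lambda+\omega\,\mathbf 1\{j\text{ even}\}.$$
All values $V_j^\circ$ are $O(j)$, uniformly in the signs and in $B$. So Lemma 5 applies for large $B$. For even $k$, it gives $v_{k-1}(o)=-\omega k/2+O(1)$. Since $L<\omega/2$, inequality (13) shows that $g_{\hat\pi_k}(x)=-L$ for all large even $k$. ∎
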